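# Near-optimal Mixing Matrix and Routing Design for Decentralized Learning over Bandwidth-limited Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—When decentralized federated learning runs over a multi-hop network, its training time depends on both the mixing matrix and the routes that carry the models. For $m$ agents, Sun, Nguyen and He gave a design with a training time bound of $O(m^2)$, but no guarantee relative to the best design for the given network. We give a randomized polynomial-time algorithm that comes within a logarithmic factor of the optimum on every network, where the optimum may use negative weights and arbitrary multicast trees. On networks of polynomial size the factor is $O(\log m)$, and no polynomial-time algorithm achieves $o(\log m/\log\log m)$ under a standard complexity assumption. The algorithm also lowers the worst-case bound to the optimal order $O(m)$.

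**Index Terms**—Decentralized federated learning, overlay routing, mixing matrix design, approximation algorithms.

## I. Introduction

In *decentralized federated learning (DFL)* [2], agents train a common model by alternating local gradient steps with weighted averaging. The weights form the *mixing matrix*, and each nonzero off-diagonal weight requires a model transfer in every iteration. A denser matrix can therefore save iterations while making each of them slower.

In an edge network, the agents form an *overlay* on an *underlay* whose routing they cannot change. Transfers between unrelated agents may compete for one physical link, and agents can relay for each other to avoid such links. Sun, Nguyen and He [1] formulated the resulting problem as minimizing the time per iteration multiplied by a bound on the number of iterations. Their main theorem bounds this product by $O(m^2)$ for a Frank-Wolfe algorithm called FMMD.

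That bound sees the network only through its smallest capacity, and FMMD can be a factor $\Omega(m)$ from optimal (Section IV-A). We determine how closely the optimum can be approached in polynomial time, up to a doubly logarithmic factor.

### A. Related Work

**Overlay-based DFL.** The closest work is [1], whose model and objective we adopt. It builds on a heuristic for the same setting [4] and on the inference of shared links from end-to-end measurements [6]. The algorithms of [5] optimize throughput when overlay links share only access links. We know of no earlier nontrivial approximation guarantee or hardness result for the objective of [1].

**Other cost models.** Expander topologies for DFL were proposed in [7], with degree as the cost. Later designs address energy [8] and wireless broadcast [9]. Tyurin [10] obtains nearly optimal time complexities on capacitated graphs, with free routing and aggregation at internal nodes. Neither is available in an uncontrolled underlay.

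**Routing and network design.** Leighton and Rao [11] route bounded-degree demands under a cut condition with logarithmic congestion. Their path rounding does not apply directly here, because one overlay path can cross the same underlay link many times. Choosing even one overlay path is a min-max path problem, which is hard to approximate [12]. Spectral rounding [13] selects edges but not routes, and cut sparsification [14] spends a logarithmic factor before any route is chosen.

**Borrowed techniques.** We use region growing [11], exponential link prices [15], the round-or-cut method [16], and dependent rounding of spanning trees [17]. The peeling step in Lemma III.3 is modeled on Rizzi's construction of short cycle bases [18]. Our hardness gadget comes from Kasperski, Kurpisz and Zieliński [19]. Hardness of the same order as ours is known for directed congestion minimization [20].

### B. Summary of Contributions

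1. We approximate the minimum training time within $O(\log(m|\mathcal F|))$ on every underlay, where $|\mathcal F|$ is at most the number of underlay links (Theorem III.6). The main new tool shows that a spanning tree plus a *constant-rate* sample of links contains a cheap path between every two well-connected sets.
2. We show that the ratio is optimal up to a factor $O(\log\log m)$, whichever term of the convergence bound dominates (Theorem IV.1).
3. As a direct application of spectral sparsification, we replace the $O(m^2)$ bound of [1] by a tight $O(m)$ bound.

**Roadmap.** Section II states the problem and Section III develops the algorithm. Section IV compares it with FMMD and with lower bounds, and Section V concludes. **Proofs are in the Appendix.**

## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the spectral norm of a matrix, $\mathbf 1_S$ for the indicator vector of $S$, and $J:=\mathbf 1\mathbf 1^\top/m$. For a vector $x$ on links, $x(F):=\sum_{e\in F}x_e$. The links with exactly one end in $S$ form $\partial S$. For disjoint nonempty sets $A,B$ of agents, let
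$$\lambda_x(A,B):=\min\{x(\partial S):A\subseteq S,\ S\cap B=\emptyset\}.$$
The distance between two sets is the smallest distance between their members.

### B. Network Model

The overlay is the complete graph $(V,E)$ on $m\ge2$ agents. Each overlay link is carried by a fixed simple underlay path, the same in both directions. Each underlay link has the same capacity in each direction. As in [1, Theorem III.5], every model has size $\kappa$ and propagation delays are zero. All input numbers are rational.

Let $\mathcal F$ consist of the nonempty sets $F\subseteq E$ such that some underlay link is used by exactly the overlay links in $F$. Let $C_F$ be the smallest capacity of such an underlay link, and let $C_{\min}$ and $C_{\max}$ be the extreme values of $C_F$. Our algorithm needs only these *categories* and their capacities, which the agents can estimate [6]. The *load* of $x\in\mathbb R_+^E$ is
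$$\ell(x):=\max_{F\in\mathcal F}\ \kappa\,x(F)/C_F .$$

### C. Learning Task

The agents run D-PSGD [2] with a symmetric mixing matrix $W$ satisfying $W\mathbf 1=\mathbf 1$. Negative entries are allowed. Let $\rho(W):=\|W-J\|$, and call $\gamma(W):=1-\rho(W)$ the *gap*. For $\rho<1$, the bound of [3] on the number of iterations, as used in [1, (13)], has the form
$$K(\rho)=c_0+\frac{c_1}{\sqrt{1-\rho^2}}+\frac{c_2}{1-\rho^2}.\tag{1}$$
The coefficients are nonnegative, not all zero, and independent of the design. For fixed learning parameters, $c_0=O(1/m)$, $c_1=O(1)$ and $c_2=\Theta(1)$. Both $K(\rho)$ and $\gamma K(1-\gamma)$ are nondecreasing functions. Hence, for $\beta\ge1$,
$$\gamma\ge\gamma^*/\beta\quad\Longrightarrow\quad K(1-\gamma)\le\beta K(1-\gamma^*).\tag{2}$$

### D. Design Parameters

A *design* consists of $W$ and a *routing* $\mathcal A=(A_i)_{i\in V}$. A link $\{i,j\}$ is *activated* if $W_{ij}\neq0$. The set $A_i$ consists of the directed overlay links that carry the model of $i$. It must contain a path from $i$ to $j$ for every activated link $\{i,j\}$.

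Each member of each $A_i$ creates one flow in the underlay. By [1, Lemma III.1], the time per iteration $\tau(\mathcal A)$ is the maximum, over underlay links and directions, of $\kappa$ times the number of flows divided by the capacity. Let $\tau(W)$ be its minimum over routings.

The *usage* $u_e\le 2m$ counts the flows on overlay link $e$ in both directions. It satisfies
$$\ell(u)/2\le\tau(\mathcal A)\le\ell(u).\tag{3}$$
Our designs assign one overlay walk to each activated link and use it in both directions. If the walks traverse each link $e$ a total of $v_e$ times, then $\tau(\mathcal A)\le\ell(v)$.

### E. Design Objective

The objective, from [1, (15)], is
$$\mathrm{OPT}:=\min_{W:\,\rho(W)<1}\tau(W)\,K(\rho(W)).$$
For $m>3$ and $N>16m/3-2$ steps of FMMD, [1, Theorem III.5] states the upper bound
$$\frac{\kappa N}{C_{\min}}\,K\Big(\frac{m-3}{m}+\frac{16}{N+2}\Big).\tag{4}$$
For the best $N$, this is of order $\kappa m^2/C_{\min}$.

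## III. Proposed Solution

We first derive a cut condition that every design satisfies. We then describe sparse matrices with a prescribed gap, and show that the cut condition suffices to route one of them.

### A. Cut Relaxation

The following bound is in the spirit of Roch's bound for Markov chains [21]. It also covers negative weights and multicast.

**Lemma III.1.** If a design has gap $\gamma>0$ and usage $u$, then $u(\partial S)\ge\gamma\min\{|S|,m-|S|\}$ for all $S\subseteq V$.

The algorithm tries all *guesses* $(\theta,h)$ with
$$\theta\in\{2^j\kappa/C_{\max}:j=0,1,\dots\},\qquad \theta\le\frac{8\kappa m^3}{C_{\min}},\qquad h\in\{0,\dots,\lceil\log_2m\rceil\}.$$
Here $\theta$ estimates the time per iteration and $s:=2^h$ estimates the inverse gap. Under a guess, all link vectors are supported on $E_\theta:=\{e:\ell(\mathbf 1_e)\le\theta\}$, and categories disjoint from $E_\theta$ are ignored.

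Let $\mathcal P$ be the set of $x\in\mathbb R^{E_\theta}$ satisfying
$$0\le x_e\le2m+1\quad\forall e,\qquad \ell(x)\le\theta,\tag{5}$$
$$x(\partial S)\ge\min\{|S|,m-|S|\}/s\qquad\forall S\subseteq V.\tag{6}$$
Testing (6) is a sparsest cut problem. We avoid it by giving a rounding procedure that either succeeds or finds a violated inequality.

We also compute, by linear programming, a point $y$ in the spanning tree polytope of $(V,E_\theta)$ with $\ell(y)\le\theta$. By [17], one can sample in polynomial time a spanning tree $T$ with $\Pr[I\subseteq T]\le\prod_{e\in I}y_e$ for all $I\subseteq E_\theta$. Expanding the product gives
$$\mathbb E\,(1+b)^{|T\cap F|}\le\exp(b\,y(F))\qquad\forall b\ge0.\tag{7}$$

### B. Mixing Matrix Design

For every $q\ge2$ there is an explicit multigraph $X_q$ on $q$ vertices with maximum degree at most $16$ and second Laplacian eigenvalue at least $1/2$. To obtain it, take the $8$-regular Margulis–Gabber–Galil graph on $\lceil\sqrt q\rceil^2\le2q$ vertices, whose eigenvalue is at least $8-5\sqrt2$ [22, Section 8]. Identify disjoint pairs of vertices until $q$ remain, and delete loops. The eigenvalue does not decrease, because lifting a function preserves its energy and cannot reduce its squared distance from the constants. We let $X_1$ have no edges.

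Our matrices are built in three steps.

1. Initially, each agent is the *head* of its own *cluster*.
2. In round $t=1,\dots,h$, choose disjoint pairs of heads. Join each pair by a link of weight $\alpha_t:=(3/4)^{h-t}$, merge their clusters, and keep one of the two as head.
3. Join the $q$ final heads by $X_q$, with unit weights.

Let $L$ be the resulting weighted Laplacian, and set $W:=I-L/40$.

**Lemma III.2.** For any choice of pairs, $W$ is a nonnegative mixing matrix with $\gamma(W)\ge1/(160s)$.

In each round, our algorithm pairs all heads except at most one. There are then $q=\lceil m/s\rceil$ final clusters, each of size at most $s$.

### C. Overlay Communication Optimization

*1) Link Prices:* We select paths one at a time. Let $u$ be the sum of the indicator vectors of the paths selected so far. Put $a_F:=\kappa/(200\,\theta C_F)\le1/200$ and
$$\Psi(u):=\sum_F(1+a_F)^{u(F)}.$$
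Since $1+a\ge2^a$ on $[0,1]$,
$$\ell(u)\le200\,\theta\log_2\Psi(u).\tag{8}$$
Adding a vector $z$ multiplies the potential by
$$g(z):=\frac{\Psi(u+z)}{\Psi(u)}=\sum_F\pi_F(1+a_F)^{z(F)},$$
where $\pi$ is a probability vector determined by $u$. The marginal price
$$\omega_e(z):=g(z+\mathbf 1_e)-g(z)=\sum_{F\ni e}\pi_Fa_F(1+a_F)^{z(F)}$$
is positive and nondecreasing in $z$.

*2) Priced Samples:* To keep a path from crossing one underlay link too often, we look for it inside a sparse random multigraph. Given $x$ satisfying (5), let $Q:=1+\lfloor x(E)\rfloor$. A *priced sample* $H$ is generated as follows.

1. Draw $T$ as in (7) and insert its edges in a fixed order.
2. Make $64Q$ independent draws. Each inserts a new copy of link $e$ with probability $x_e/Q$, and inserts nothing with the remaining probability.

An inserted copy of $e$ receives the price $\omega_e(z)$, where $z$ counts the copies inserted before it. Write $w(\cdot)$ for total price and $d$ for shortest-path distance in $H$ under these prices. By monotonicity of $\omega$, every path $P$ of $H$ satisfies
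$$\Psi(u+\mathbf 1_P)\le(1+w(P))\,\Psi(u).\tag{9}$$

We bound distances by treating prices as electrical resistances. This requires the following inequality.

**Lemma III.3.** Let $G$ be a connected loopless multigraph with positive resistances $w$, and let $T$ be any spanning tree. Let $R_{G-e}(e)$ be the effective resistance between the ends of $e$ after $e$ is deleted. Then
$$\sum_{e\notin T}\big(w_e+R_{G-e}(e)\big)\le3\,w(G).$$

**Lemma III.4.** For every $u$ and every $x$ satisfying (5), with probability at least $1/3$ a priced sample has $w(H)\le4$ and
$$d(A,B)\,\lambda_x(A,B)\le40\qquad\text{for all disjoint nonempty }A,B\subseteq V.\tag{10}$$

*Remark:* At a constant sampling rate, the draws can miss some cuts entirely. Nevertheless, (10) holds for all pairs of sets at once, with no logarithmic loss. This is why the final ratio contains only one logarithm.

*3) Routing the Expander:* We *serve* an edge of $X_q$ by selecting a path between any two members of the corresponding clusters.

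**Lemma III.5.** Suppose that $x$ satisfies (5) and that $k\ge1$ edges of $X_q$ are unserved. In expected polynomial time, one can find either an inequality (6) violated by $x$, or a path $P$ that serves an unserved edge and satisfies
$$\Psi(u+\mathbf 1_P)\le(1+\epsilon_k)\Psi(u),\qquad \epsilon_k:=\frac{2560}{k}+\frac{640\,s\,(1+\log_2m)}{m}.$$

### D. Overall Algorithm

Alg. 1 combines these parts. It pairs heads along a rooted tree from the leaves upward: each vertex pairs the unpaired heads that reach it and passes at most one to its parent. The resulting paths are edge-disjoint.

The algorithm includes one further candidate. By [23, Theorem 1.1] with parameter $d=4$, one can construct in polynomial time a weighted graph with at most $4(m-1)$ edges whose Laplacian satisfies $I-J\preceq L_0\preceq9(I-J)$. The matrix $W_0:=I-L_0/5$, with direct routing $\mathcal A_0$, has
$$\rho(W_0)\le4/5,\qquad\tau(\mathcal A_0)\le4(m-1)\kappa/C_{\min}.\tag{11}$$

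**Algorithm 1: Cluster-and-Expand Design**

**Input:** $\kappa$, $(C_F)_{F\in\mathcal F}$ and $K$. **Output:** a design.

1. Start a list with $(W_0,\mathcal A_0)$ and the certificate $\bar\rho=4/5$.
2. For each guess $(\theta,h)$:
   - (a) Compute $y$, skipping the guess if none exists. Set $u\leftarrow0$.
   - (b) For $t=1,\dots,h$, draw $T$ until $g(\mathbf 1_T)\le3$. Pair the heads by edge-disjoint paths in $T$, merge their clusters, and add the paths to $u$.
   - (c) If $q\ge2$, run the ellipsoid method on $\mathcal P$. At each center $x$ satisfying (5), reset $u$ and the selected paths to their state after (b). Apply Lemma III.5 repeatedly, adding each path to $u$. If all edges become served, go to (d). Any violated inequality of (5) or (6) is the next cutting plane. Skip the guess if the volume of the ellipsoid falls below $m^{-2|E_\theta|}$.
   - (d) Extend each path from (c) to the two heads, following the routes of the links inside the clusters. Add this routing and the matrix of Section III-B to the list, with $\bar\rho=1-1/(160s)$.
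3. Return the listed design that minimizes $\tau(\mathcal A)K(\bar\rho)$.

*Performance Guarantee.* Randomness affects the running time, but the following bounds hold in every run.

**Theorem III.6.** Alg. 1 runs in expected polynomial time. For every mixing matrix $W^*$ with $\rho(W^*)<1$, its list contains a design $(W,\mathcal A)$ with
$$\gamma(W)\ge1-\bar\rho\ge\frac{\gamma(W^*)}{320},\qquad\tau(\mathcal A)\le O\big(\log(m|\mathcal F|)\big)\,\tau(W^*).\tag{12}$$
The returned design satisfies
$$\tau(\mathcal A)K(\rho(W))\le\min\left\{O\big(\log(m|\mathcal F|)\big)\cdot\mathrm{OPT},\ \ \frac{4(m-1)\kappa}{C_{\min}}\,K\Big(\frac45\Big)\right\}.\tag{13}$$
The hidden constants are absolute.

*Remark:* The list does not depend on $K$. One run therefore approximates the whole tradeoff between gap and time per iteration, and can be reused for other learning tasks on the same network.

## IV. Performance Evaluation

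Our evaluation is analytical and concerns the objective of Section II-E. The constants in (12) are large, and we make no claim about measured training times.

### A. Comparison with FMMD

*1) Worst-case time:* For $m\ge15$, we have $N>4(m-1)$ and $(m-3)/m\ge4/5$. The second term of (13) is thus smaller than (4) for every admissible $N$. Since $K(4/5)\le\frac{25}{9}K(0)$, it grows linearly in $m$.

This order is optimal. Suppose all routing paths share one link of capacity $C_{\min}$. Every agent must send its model, so one direction of that link carries at least $m/2$ flows. Hence $\mathrm{OPT}\ge\kappa mK(0)/(2C_{\min})$.

*2) Approximation ratio:* The version of FMMD analyzed in [1] returns a convex combination of the identity and transposition matrices. Its trace is at least $m-2$, so
$$\rho\ge(m-3)/(m-1).\tag{14}$$
Place the agents at the leaves of a star with link capacity $C$. By (14), FMMD has objective value $\Omega(\kappa m/C)$ for fixed learning parameters. Lemma III.2 with $h=0$ and direct routing gives $\mathrm{OPT}=O(\kappa/C)$. The ratio of FMMD is therefore $\Omega(m)$, while ours is $O(\log m)$.

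*Remark:* By (14), the estimate $\rho\le\frac{m-3}{m}+\frac{16}{N+2}$ behind (4) cannot hold for all large $N$. We use (4) only as a benchmark.

### B. Comparison with All Efficient Algorithms

**Theorem IV.1.** There is an absolute constant $c>0$ such that the following holds for any choice of the coefficients in (1). Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, no randomized polynomial-time algorithm finds a design within a factor $c\log m/\log\log m$ of OPT for all large $m$. This holds even for underlays with $O(m^2)$ links.

On these underlays, Theorem III.6 gives the ratio $O(\log m)$. The reduction uses the freedom of the model to prescribe routing paths, which need not be shortest paths.

## V. Conclusion

On every underlay, the mixing matrix and the overlay routing can be designed together to within a logarithmic factor of the optimal training time objective. For underlays of polynomial size, the best achievable ratio lies between $\Omega(\log m/\log\log m)$ and $O(\log m)$, under the assumption of Theorem IV.1. Closing this gap and obtaining practical constants remain open.

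## Appendix: Supporting Proofs

We use standard facts about electrical networks from [24, Chapter 2], namely the principles of Thomson and Dirichlet and Rayleigh monotonicity.

### Proof of Lemma III.1

Let $S'\subseteq S$ and $S''\subseteq V\setminus S$ be the agents incident to an activated link in $\partial S$. The model of each such agent crosses the cut, so $u(\partial S)\ge|S'|+|S''|$. We have $I-W\succeq\gamma(I-J)$ and $\|W\|=1$. Therefore
$$\gamma\frac{|S|(m-|S|)}m\le\mathbf 1_S^\top(I-W)\mathbf 1_S=\mathbf 1_S^\top W\mathbf 1_{V\setminus S}=\mathbf 1_{S'}^\top W\mathbf 1_{S''}\le\sqrt{|S'||S''|}\le\frac{u(\partial S)}2.$$
The left side is at least $\gamma\min\{|S|,m-|S|\}/2$. ∎

### Proof of Lemma III.2

An agent gains at most one link per round, and $\sum_t\alpha_t\le4$. Weighted degrees are thus at most $20$. It follows that $W$ is entrywise nonnegative and positive semidefinite, so $\gamma(W)=\lambda_2(L)/40$.

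Fix $f\in\mathbb R^V$, and let $\nabla_ef$ be its difference across $e$. Write $f^\top Lf=\mathcal E_1+\mathcal E_2$, where $\mathcal E_1$ comes from the links inside clusters and $\mathcal E_2$ from $X_q$.

The path from an agent $i$ to its final head $o(i)$ contains at most one link from each round. A link $e$ from round $t=t(e)$ lies on at most $2^{t-1}$ such paths, and $2^t\le s\alpha_t^2$. By Cauchy–Schwarz,
$$\sum_i(f_i-f_{o(i)})^2\le4\sum_e\frac{2^{t(e)-1}}{\alpha_{t(e)}}(\nabla_ef)^2\le2s\,\mathcal E_1.$$
Let $\mu$ be the mean of $f$ over the final heads. Clusters have size at most $s$, so the eigenvalue bound for $X_q$ gives $\sum_i(f_{o(i)}-\mu)^2\le2s\,\mathcal E_2$. Hence $\sum_i(f_i-\mu)^2\le4s\,f^\top Lf$, and $\lambda_2(L)\ge1/(4s)$. ∎

### Proof of Lemma III.3

Orient the edges. Give the space of circulations, of dimension $\nu$, the inner product $\langle f,f'\rangle=\sum_ew_ef(e)f'(e)$. Let $\xi_e$ be the circulation with $\langle\xi_e,f\rangle=f(e)$ for all circulations $f$. Expanding in an orthonormal basis gives
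$$\sum_ew_e\|\xi_e\|^2=\nu.\tag{15}$$
If $e$ is not a bridge, Thomson's principle gives
$$r_e:=w_e+R_{G-e}(e)=\min\{\|f\|^2:f(e)=1\}=\|\xi_e\|^{-2}.\tag{16}$$

*Step 1: peeling.* We claim that every multigraph with a cycle has an edge set $P$, an edge $b\in P$ and a circulation $f$ such that:

- every circulation has constant magnitude on $P$;
- $f(b)=1$ and $\|f\|^2\le3w(P)$.

Repeatedly delete vertices of degree at most one, and take a component of what remains. If it is a cycle, let $P$ be that cycle and $f$ its unit circulation.

Otherwise, split its edges into $p$ maximal paths, possibly closed, whose interior vertices have degree two. At most $2p/3$ vertices have degree three or more, so the circulation space of the component has dimension greater than $p/3$. Apply (15) to the component. Since $\|\xi_e\|$ is constant along each path, some path $P$ has $w(P)\|\xi_b\|^2\ge1/3$ for $b\in P$. Then (16) proves the claim.

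Deleting $P$ leaves exactly the circulations that vanish on $b$, so it lowers the dimension by one. Apply the claim $\nu$ times, starting from $G$ and deleting $P$ each time. This gives edges $b_j$ and circulations $f_j$ with
$$f_j(b_j)=1,\qquad f_j(b_i)=0\ \ (i<j),\qquad\sum_j\|f_j\|^2\le3w(G).\tag{17}$$
No nonzero circulation vanishes on all the $b_j$, so the other edges form a spanning tree. Expanding circulations in its fundamental cycles shows that every $\xi_e$ is an *integer* combination of $\xi_{b_1},\dots,\xi_{b_\nu}$.

*Step 2: comparing volumes.* The $\nu$ vectors $\xi_e$ with $e\notin T$ are linearly independent. Take any $i$ of them. Unimodular row operations preserve the volume they span and turn them into vectors $v_1,\dots,v_i$ whose last nonzero coordinates, in the basis $(\xi_{b_j})$, are at positions $j_1<\dots<j_i$.

By (17), $f_{j_l}$ is orthogonal to $v_1,\dots,v_{l-1}$, and $\langle f_{j_l},v_l\rangle$ is a nonzero integer. So $v_l$ is at distance at least $1/\|f_{j_l}\|$ from the span of its predecessors, and the volume is at least $\prod_l\|f_{j_l}\|^{-1}$. By Hadamard's inequality, the volume is at most the product of the norms of the chosen $\xi_e$.

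Sort the numbers $r_e$, $e\notin T$, as $r_1\ge\dots\ge r_\nu$, and the numbers $\|f_j\|^2$ as $\sigma_1\ge\dots\ge\sigma_\nu$. By (16), we have shown that $\sum_{l\le i}\ln(\sigma_l/r_l)\ge0$ for every $i$. Summation by parts now gives
$$\sum_l(\sigma_l-r_l)\ge\sum_lr_l\ln(\sigma_l/r_l)\ge0.$$
Together with (17), this proves the lemma. ∎

### Proof of Lemma III.4

Let $M:=32Q$. Let $H_t$ consist of $T$ and the first $t$ draws, with multiplicity vector $z_t$. Thus $H=H_{2M}$.

*Step 1: total price.* Put $b_F:=(1+a_F)^2-1\le2.005\,a_F$. Both $a_Fx(F)$ and $a_Fy(F)$ are at most $1/200$. By (7) and independence,
$$\mathbb E\,g(2z_{2M})\le\sum_F\pi_F\exp(b_Fy(F))\Big(1+\frac{b_Fx(F)}Q\Big)^{64Q}\le\exp\Big(\frac{65\cdot2.005}{200}\Big)<2.$$
For a nonnegative integer vector $z$, Bernoulli's inequality gives
$$\sum_ez_e\,\omega_e(z)=\sum_F\pi_F\,a_Fz(F)(1+a_F)^{z(F)}\le g(2z)-1.$$
Let $\bar H_t$ be $H_t$ with every copy of $e$ repriced at $\omega_e(z_t)$. This only raises prices. By the two displays, the expected total price of $\bar H_t$ is at most $1$ for all $t\le2M$. In particular, $\Pr[w(H)>4]\le1/4$.

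*Step 2: resistances.* Let $R_t(e)$ be the effective resistance between the ends of $e$ in $H_t$. Define
$$r_t(e):=\omega_e(z_t)+R_t(e),\qquad Z_t:=\sum_ex_e\,r_t(e).$$
Fix $t$ with $M\le t<2M$. For $j\le t+1$, let $\bar r_j$ be the summand of Lemma III.3 for the $j$-th draw in $\bar H_{t+1}$, or zero if that draw inserted nothing. By Rayleigh monotonicity, $\mathbb EZ_t/Q\le\mathbb E\bar r_{t+1}$.

The prices in $\bar H_{t+1}$ do not depend on the order of the draws, so all the $\bar r_j$ have the same expectation. Lemma III.3 and Step 1 yield
$$\mathbb EZ_t\le\frac{3Q}{t+1}\le\frac3{32}.$$
Call $t\in\{M,\dots,2M-1\}$ *good* if $Z_t\le2$, and let $N_g$ be the number of good times. Two applications of Markov's inequality give $\Pr[N_g<M/2]\le3/32$.

*Step 3: one pair of sets.* Condition on $T$. Fix an integer $k\ge1$ and disjoint nonempty sets $A',B'$ with $\lambda_x(A',B')\ge k$. Let $\mathcal E_t(\phi):=\sum_{e\in H_t}(\nabla_e\phi)^2/w_e$. Let $\Gamma_t$ be its minimum subject to $\phi=0$ on $A'$ and $\phi=1$ on $B'$, attained at $\phi_t\in[0,1]^V$.

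Write $\delta_e:=|\nabla_e\phi_t|$. Integrating over the level sets of $\phi_t$ gives $\sum_ex_e\delta_e\ge k$.

For any $\psi$ vanishing on $A'\cup B'$ and any link $e$,
$$\mathcal E_t(\phi_t+\psi)=\Gamma_t+\mathcal E_t(\psi)\ge\Gamma_t+(\nabla_e\psi)^2/R_t(e).$$
So if draw $t+1$ inserts $e$, then
$$\Gamma_{t+1}-\Gamma_t\ge\min_{v\in\mathbb R}\Big\{\frac{v^2}{R_t(e)}+\frac{(\delta_e+v)^2}{\omega_e(z_t)}\Big\}=\frac{\delta_e^2}{r_t(e)}.$$
Let $Y_t:=\delta_e$ if draw $t+1$ inserts a link $e$ with $\delta_e\ge k\,r_t(e)/4$, and let $Y_t:=0$ otherwise. Then $Y_t\in[0,1]$ and
$$\Gamma_{t+1}-\Gamma_t\ge kY_t/4.\tag{18}$$

At a good time, the links with $\delta_e<k\,r_t(e)/4$ contribute at most $kZ_t/4\le k/2$ to $\sum_ex_e\delta_e$. Given the past, $Y_t$ therefore has mean at least $k/(2Q)$. Since $\exp(-Y)\le1-Y/2$ on $[0,1]$, the conditional mean of $\exp(-Y_t)$ is at most $\exp(-k/(4Q))$. At other times it is at most $1$.

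Whether $t$ is good is determined before draw $t+1$. Hence, with $Y:=\sum_{t=M}^{2M-1}Y_t$,
$$\mathbb E\exp\Big(\frac{kN_g}{4Q}-Y\Big)\le1,\qquad\text{so}\qquad\Pr[N_g\ge M/2,\ Y\le k]\le\exp(-3k).\tag{19}$$

Suppose that $Y>k$ and $w(H)\le4$. By (18), $\Gamma_{2M}\ge k^2/4$. The test function $\min\{1,d(A',\cdot)/d(A',B')\}$ gives $\Gamma_{2M}\le w(H)/d(A',B')^2$. Therefore
$$d(A',B')\le4/k.\tag{20}$$

*Step 4: all pairs of sets.* Take a closed tour of $T$ of length $2w(T)$. For each integer $k\ge1$, cut the tour into $k$ equal intervals, and group the agents by the interval of their first visit. This gives at most $k$ groups, each of diameter at most $2w(T)/k$. The groups depend only on $T$.

At most $3^k$ pairs $(A',B')$ are disjoint unions of groups. Apply (19) to those with $\lambda_x(A',B')\ge k$, for every $k$. Except with probability
$$\frac14+\frac3{32}+\sum_{k\ge1}3^k\exp(-3k)<\frac23,$$
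we have $w(H)\le4$, and (20) holds for all these pairs. Assume this event.

Take any disjoint nonempty $A,B$. If $\lambda_x(A,B)<1$, then (10) follows from $d(A,B)\le4$. Otherwise let $k:=\lfloor\lambda_x(A,B)\rfloor$, and let $A'$ and $B'$ be the unions of the groups meeting $A$ and $B$, respectively. If these unions intersect, then $d(A,B)\le8/k$. If not, then $\lambda_x(A',B')\ge k$, and
$$d(A,B)\le8/k+4/k+8/k=20/k.$$
Since $\lambda_x(A,B)\le2k$, (10) follows. ∎

### Proof of Lemma III.5

Draw a priced sample, and discard it if $w(H)>4$. Call a pair $(A,B)$ a *witness* if
$$d(A,B)\min\{|A|,|B|\}>40s.$$
We show how to find either a witness or a suitable path with $w(P)\le\epsilon_k$. Let $\Delta:=320s/m$.

*Step 1: a large set of small diameter.* While agents remain, pick one and consider the $d$-balls around it, restricted to the remaining agents. Take the least integer $i\ge0$ for which the ball of radius $(i+1)\Delta$ has at most twice the size of the ball of radius $i\Delta$. Then $i\le\log_2m$. Record the smaller ball as a *piece* and remove the larger ball.

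The pieces contain at least $m/2$ agents in total and are more than $\Delta$ apart. If each has fewer than $m/8$ agents, they can be split into two unions of at least $m/8$ agents each. These unions form a witness. Otherwise we obtain a piece $O$ with $|O|\ge m/8$ and diameter at most $2\Delta\log_2m$.

*Step 2: an unserved edge near that set.* Let $j:=\lceil k/16\rceil$. Since $k\le8q$, we have $j\le q$. Let $A$ be the union of the $j$ clusters farthest from $O$. The farthest $j-1$ clusters meet at most $16(j-1)<k$ edges of $X_q$. So some unserved edge has both of its clusters within distance $d(A,O)$ of $O$.

If $j=1$, then $d(A,O)\le4\le1280/k$. If $j\ge2$, then
$$|A|\ge m-(q-j)s>(j-1)s\ge ks/32.$$
In that case, either $(A,O)$ is a witness or $d(A,O)\le\max\{1280/k,\Delta\}$. Thus, unless we have found a witness, the two clusters are joined by a path of price at most
$$2(1280/k+\Delta)+2\Delta\log_2m=\epsilon_k.$$
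By (9), this path has the required property.

*Step 3: using a witness.* Given a witness $(A,B)$, compute a minimum cut between $A$ and $B$ under capacities $x$. Return it if it violates (6), and otherwise draw a new sample. When (10) holds, $\lambda_x(A,B)<\min\{|A|,|B|\}/s$, so the cut does violate (6). By Lemma III.4, each sample ends the search with probability at least $1/3$. ∎

### Proof of Theorem III.6

*Running time.* The number of guesses is polynomial in the input length. By (7), $\mathbb E\,g(\mathbf 1_T)\le\exp(1/200)$, so each draw in (b) succeeds with probability at least $1/2$. Starting from a ball around the box in (5), the ellipsoid method reaches the volume threshold in $O(m^4\log m)$ steps, with centers of polynomial bit length [25, Chapter 3]. Each center requires at most $8q$ applications of Lemma III.5, with $Q=O(m^3)$. All exponents in $\Psi$ and $g$ are polynomially bounded integers, so prices can be computed exactly.

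*Every completed guess has a small load.* Initially $\Psi\le|\mathcal F|$. Each round of (b) multiplies $\Psi$ by at most $3$, because its paths are edge-disjoint in $T$. If (c) is executed, then $s<m$ and $qs\le2m$, so
$$\sum_{k=1}^{8q}\epsilon_k\le2560(1+\ln(8m))+10240(1+\log_2m).$$
Hence the final $u$ has $\log_2\Psi(u)=O(\log(m|\mathcal F|))$. In (d), the route of each link inside a cluster is reused at most $16$ times, once for each edge of $X_q$ at its head. By (8),
$$\tau(\mathcal A)\le17\,\ell(u)=O\big(\log(m|\mathcal F|)\big)\,\theta.\tag{21}$$

*A suitable guess is completed.* Fix $W^*$ with gap $\gamma^*>0$. Let $u^*$ be the usage of an optimal routing for it, and let $\tau^*:=\tau(W^*)$. We have $\kappa/C_{\max}\le\tau^*\le\kappa m^3/C_{\min}$. So some guess satisfies
$$4\tau^*\le\theta<8\tau^*,\qquad h=\min\{\lceil\log_2(1/\gamma^*)\rceil,\lceil\log_2m\rceil\}.$$
By (3), $\ell(u^*)\le\theta/2$, so the integer vector $u^*$ is supported on $E_\theta$. By Lemma III.1, its support contains a spanning tree. Thus a feasible $y$ exists.

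If $q\ge2$, then $s\ge1/\gamma^*$, and $u^*$ satisfies (6) by Lemma III.1. Adding at most $m^{-2}$ to each coordinate in $E_\theta$ raises the load by at most $\theta/2$. Hence $\mathcal P$ contains the cube $u^*+[0,m^{-2}]^{E_\theta}$. Every cutting plane is valid for $\mathcal P$, so the volume never falls below the threshold, and the guess is completed.

Since $s<2/\gamma^*$, Lemma III.2 and (21) give (12). Taking $W^*$ optimal and applying (2) gives the first bound in (13). The second follows from (11). ∎

### Proof of Theorem IV.1

We use the following form of Label Cover, obtained from 3SAT-5 [26] by parallel repetition [27]. There is a constant $\alpha<1$ such that, for every integer $r\ge1$, a formula of size $n$ can be transformed in time $n^{O(r)}$ into a bipartite graph on $U\cup U'$ with these properties.

- Vertices in $U$ have $7^r$ possible labels. Vertices in $U'$ have degree $5^r$ and $2^r$ possible labels.
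- Each edge $(i,v)$ has a map $p_{iv}$, and is satisfied by labels $a,b$ if $p_{iv}(a)=b$.
- If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\alpha^r$ fraction.

Take $t:=\lceil\log_2n\rceil$ and $r=O(\log\log n)$ with $\alpha^r<1/t$. Following [19], define a *test* to be a vertex $v\in U'$ with $t$ pairs $(i_1,b_1),\dots,(i_t,b_t)$. Here the $i_j$ are distinct neighbors of $v$ and the $b_j$ are distinct labels of $v$. There are at most $|U'|\,10^{rt}=n^{O(\log\log n)}$ tests.

*Construction.* Create an agent for each $i\in U$, and a *core* agent $(i,a)$ for each label $a$ of $i$. Add further core agents until $m$ is at least $n$ and at least the number of tests. Then $m\le n^{O(\log\log n)}$. Set $\kappa=1$. For each test, create a unit-capacity underlay link on two new nodes, with a designated forward direction. The routing paths are as follows.

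- The path from $i$ to $(i,a)$ passes forward through every test, at any neighbor $v$ of $i$, that contains the pair $(i,p_{iv}(a))$. Its parts are joined by private two-hop paths of unit capacity.
- The core agents carry the expander of Section III-B. Each pair adjacent in it has a private direct link of unit capacity.
- Every other pair of agents has a private direct link of capacity $1/t$.

The underlay has $O(m^2)$ links.

*Satisfiable case.* Fix a satisfying labeling, with labels $a_i$ on $U$. Activate the expander and the links $\{i,(i,a_i)\}$, and route them directly. All neighbors of a vertex $v$ project to the same label, so each test is used by at most one activated link. Thus $\tau\le1$. Lemma III.2, with $h=1$ and the core agents as final heads, gives gap at least $1/320$. By (2), $\mathrm{OPT}\le320K(0)$.

*Unsatisfiable case.* Suppose that a design has a connected activated graph and $\tau<t$. It uses no link of capacity $1/t$. So each $i\in U$ sends its model directly to some agent $(i,a_i)$.

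If the neighbors of some $v$ projected to $t$ distinct labels, one test would carry $t$ forward flows, contradicting $\tau<t$. Each $v$ therefore sees fewer than $t$ labels. Giving it the most frequent one satisfies more than a $1/t$ fraction of all edges, a contradiction.

Finally, $\log m/\log\log m=O(\log n)=O(t)$. Choose $c$ so that $c\log m/\log\log m<t/320$. On a satisfiable instance, an algorithm with this ratio returns a design with $\rho<1$ and $\tau K(\rho)<tK(0)$. Its activated graph is connected and $\tau<t$. Both properties can be checked in polynomial time, and no such design exists for an unsatisfiable instance. This decides satisfiability in randomized time $n^{O(\log\log n)}$. ∎
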